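\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\an}{\operatorname{an}}

\begin{document}

\title[A complete criterion for comparing squared partial correlations]{A complete graphical criterion for comparing squared partial correlations under different conditioning sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a$ and $c$ be vertices of a directed acyclic graph, and let $Z_1$ and $Z_2$ be any two sets of other vertices. We give a necessary and sufficient graphical condition for $\rho^2_{ac|Z_1}\le\rho^2_{ac|Z_2}$ to hold in every Gaussian distribution that is Markov to the graph. It can be checked in polynomial time. The condition also settles the question for all undirected graphs, mixed ancestral graphs and acyclic path diagrams with correlated errors. Earlier rules of this kind were sufficient conditions, known to be complete on undirected trees. The same criterion orders the corresponding Gaussian conditional mutual informations.
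\end{abstract}

\keywords{Completeness, factor graphs, graphical Markov models, mutual information, squared partial correlation.}

\maketitle

\section{Introduction}

A graphical Markov model specifies which partial correlations vanish. Sometimes it also specifies which of two non-vanishing ones is larger in absolute value, whatever the parameters may be. Such comparisons are called \emph{qualitative}. They are testable consequences of the graph, and they tell us whether a change of stratifying variables must strengthen or weaken an association.

\citet{CR} fixed two vertices of a Gaussian polytree (the \emph{correlates}) and constructed a partial order on the conditioning sets (the \emph{conditionates}) along which the squared partial correlation increases. They showed that it can fail on multiply connected graphs, and asked about richer orders and other classes of graphs. \citet{C14}, the work closest to ours, gave three families of conditional independence relations that suffice for such comparisons (Theorems 2--4 there). He proved that the resulting rule is complete on undirected trees (Theorems 7 and 8 there), and left necessity open in general.

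Related sufficient conditions are known for regression coefficients \citep{CT}, signed comparisons \citep{Ong} and one-factor models \citep{vB}. \citet{Pe20,Pe23} factorised partial covariances in singly connected path diagrams and some larger ones, and deduced that conditioning preserves their signs. \citet{HPM} compare adjustment sets by asymptotic variance. \citet{DHHM} study when one vanishing or small partial correlation forces another to vanish or be small. Beyond trees, we know of no necessary and sufficient condition for ordering the squared partial correlations given two arbitrary conditionates.

In this article we give such a condition for every directed acyclic graph (DAG). The two conditionates determine a common core in the factor graph of the DAG. They are comparable exactly when each piece outside the core is attached to it in one of three ways, and all pieces act in the same direction. Two of the ways extend the mechanisms found by Chaudhuri and Richardson. The third yields comparisons that cannot be obtained by inserting or deleting one conditioning vertex at a time. Most of the work lies in proving that there are no others. We then transfer the criterion to undirected and mixed ancestral graphs, so that it covers all the classes of graphs considered by \citet{C14}. Proofs are in the appendices.

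\section{Squared partial correlation inequalities}

Let $G=(V,E)$ be a DAG. Its Gaussian model $\mathcal M(G)$ consists of the laws of the solutions $X$ of
\[
AX=\varepsilon,\qquad \varepsilon\sim N(0,I),
\]
where $A_{vv}\ne0$, and $A_{vu}=0$ unless $u=v$ or $u\to v$. Fix distinct vertices $a,c$. Conditionates are subsets of $V\setminus\{a,c\}$. Juxtaposition denotes union, and $\an(Z)$ is the set of ancestors of $Z$, including $Z$. We write
\[
Z_1\preceq Z_2\quad\text{if}\quad\rho^2_{ac|Z_1}\le\rho^2_{ac|Z_2}\ \text{ throughout }\mathcal M(G).
\]
Since $I(a;c\mid Z)=-\frac12\log(1-\rho^2_{ac|Z})$, this relation also orders conditional mutual information. Hidden variables are allowed, as vertices in neither conditionate. So are selection variables, as vertices in both.

\subsection{Comparing conditionates that differ in one vertex}

In this case the answer can be stated through d-separation alone. Let $G_{\bar x}$ be $G$ with all arrows into $x$ removed.

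\begin{theorem}\label{thm:one}
Let $a,c,z$ be distinct vertices outside $B$.
\begin{enumerate}
\item[(i)] $Bz\preceq B$ iff, for some vertex $x\notin B$, the members of $\{a,c,z\}\setminus\{x\}$ are pairwise d-separated given $Bx$.
\item[(ii)] $B\preceq Bz$ iff $B$ d-separates $a$ from $c$, or $B$ d-separates $z$ from $\{a,c\}$, or, for some vertex $x$, the vertices $a,c,z$ are pairwise d-separated given $B$ in $G_{\bar x}$.
\end{enumerate}
\end{theorem}

Sufficiency in (i) is the first part of Theorem 2 of \citet{C14}, applied given $B$. Part (i) shows that its hypothesis is also necessary on every DAG. Part (ii) is the counterpart for increasing association. Apart from two trivial cases, it replaces conditioning on $x$ by intervening on $x$.

\subsection{Comparing arbitrary conditionates}

The \emph{factor graph} $\Gamma$ of $G$ \citep{KFL} is an undirected bipartite graph. It has a \emph{variable node} $v$ and an \emph{equation node} $v^*$ for each $v\in V$, and $v^*$ is adjacent to $v$ and to the parents of $v$. Let $\Gamma(Z)$ be the subgraph induced by the variables $\an(acZ)\setminus Z$ and the equations $\an(acZ)^*$. By the moralisation criterion \citep{LDLL}, $Z$ d-separates $a$ and $c$ iff they lie in different components of $\Gamma(Z)$.

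\begin{defn}\label{def:funnel}
A \emph{funnel} of $\Gamma(Z)$ with \emph{root} $r\in\an(acZ)$ is a set of nodes $T\cup T^*\cup\{r^*\}$. Here $T$ is a possibly empty set of variables of $\Gamma(Z)$ other than $a,c,r$, and every child in $\an(acZ)$ of a member of $T$ lies in $T\cup\{r\}$.
\end{defn}

Thus a funnel is a group of equations which becomes a single equation when the variables in $T$ are substituted out.

\begin{defn}
Given $Z_1$ and $Z_2$, put $\Gamma_i=\Gamma(Z_i)$ and
\[
Z_0=(Z_1\cup Z_2)\cap\an(acZ_1)\cap\an(acZ_2).
\]
The \emph{core} $C$ is the component of $a$ in $\Gamma(Z_0)$. It is an induced subgraph of both $\Gamma_1$ and $\Gamma_2$. A \emph{bridge} of $\Gamma_i$ is a component $D$ of $\Gamma_i-C$ with a neighbour in $C$. These neighbours are its \emph{attachments}. The bridge \emph{hangs from} a set $\Delta\subseteq C$ if $\Delta$ meets every path of $\Gamma_i$ that joins two of the three sets $\{a\}$, $\{c\}$, $D$.
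\end{defn}

Paths include their endpoints, so a bridge can hang from $a$ or from $c$. A bridge $D$ of $\Gamma_i$ is called \emph{weakening} or \emph{strengthening} in the following situations, and in no others.

\subsubsection{Situation 1}
$D$ hangs from a single variable node. It is weakening if all its attachments are variables, and strengthening if all are equations.

\subsubsection{Situation 2}
$D$ hangs from a funnel of $\Gamma_i$. It is strengthening if all its attachments are variables, and weakening if all are equations.

\subsubsection{Situation 3}
$D$ is also weakening if the following three conditions hold, either as written or with $a$ and $c$ interchanged:
\begin{itemize}
\item $c^*$ is the only neighbour of $c$ in $C$;
\item no variable other than $c$ is an attachment of $D$;
\item some funnel $\Delta$ of $\Gamma_i$ with $c^*\in\Delta\subseteq C$ meets every path of $\Gamma_i$ from $a$ to $D\cup\{c\}$.
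\end{itemize}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be any DAG, and let $Z_1,Z_2$ be any conditionates. If $Z_1$ d-separates $a$ and $c$, then $Z_1\preceq Z_2$. Otherwise $Z_1\preceq Z_2$ iff
\begin{enumerate}
\item[(i)] $c$ belongs to the core,
\item[(ii)] every bridge of $\Gamma_1$ is weakening, and
\item[(iii)] every bridge of $\Gamma_2$ is strengthening.
\end{enumerate}
These conditions can be checked in time $O(|V|(|V|+|E|))$. Moreover, $Z_1\preceq Z_2$ always implies $Z_1\preceq Z_0\preceq Z_2$.
\end{theorem}

For example, take the path $a\to x\to c$ together with $x\to z\to z'$, and compare $\{z\}$ with $\{z'\}$. Then $Z_0=\{z\}$. The only bridge is $\{z,z'^*\}$ in $\Gamma(z')$. It is attached at the equation $z^*$ and hangs from the variable $x$, so $\rho^2_{ac|z}\le\rho^2_{ac|z'}$. If the path is $a\to x\leftarrow c$ instead, the bridge hangs from the funnel $\{x^*\}$ and the inequality is reversed. These are two of the canonical cases of \citet{CR}.

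\subsection{Comparison between Theorems \ref{thm:one} and \ref{thm:main}}\label{sec:ex}

Repeated use of Theorem \ref{thm:one} does not give all of Theorem \ref{thm:main}. Consider the DAG with arrows
\[
a\to c,\qquad q\to c,\qquad c\to p,\qquad q\to p,
\]
and let $Z_1=\{p\}$ and $Z_2=\{q\}$. The core is the path $a^*,a,c^*,c$. The only bridge is $\{q,q^*,p^*\}$, which is attached at both $c^*$ and $c$. It falls under Situation 3, so $\rho^2_{ac|p}\le\rho^2_{ac|q}$. (This instance also follows from the chain rule for mutual information.) By Theorem \ref{thm:one}, however, neither $\{p\}\preceq\emptyset$ nor $\{p\}\preceq\{p,q\}$. No monotone sequence of single insertions and deletions leads from $Z_1$ to $Z_2$.

\section{Application to undirected and mixed graph models}

Now let $G$ have directed, bidirected and undirected edges. Assume that there is no directed cycle, and that no arrowhead meets a vertex which has an undirected edge. This class contains the undirected graphs, the ancestral graphs and the acyclic path diagrams. The model $\mathcal M(G)$ is recalled in Appendix \ref{sec:mixed}.

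Following \citet{RS}, form a DAG $\tilde G$ by replacing each edge $u\leftrightarrow v$ with $u\leftarrow h\to v$, and each edge $u-v$ with $u\to s\leftarrow v$, using a new vertex each time. Let $S$ be the set of new vertices of the second kind. The laws obtained from $\tilde G$ may form only a proper subset of $\mathcal M(G)$. Nevertheless, the comparisons are the same.

\begin{theorem}\label{thm:mixed}
$Z_1\preceq Z_2$ in $G$ iff $Z_1S\preceq Z_2S$ in $\tilde G$.
\end{theorem}

\begin{cor}\label{cor:ug}
Let $G$ be any undirected graph, let $C_i$ be the component of $a$ in $G-Z_i$, and suppose $c\in C_1$. Then $Z_1\preceq Z_2$ iff $C_1\subseteq C_2$ and, for each component $D$ of $C_2-C_1$, some vertex of $C_1$ lies on every path of $C_2$ joining two of $\{a\}$, $\{c\}$, $D$.
\end{cor}

On a tree the second requirement is automatic, and we recover the separation rule of \citet{C14} together with its completeness.

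\section{Application to polytree models}

The factor graph of a polytree is a tree. For a node $w$, let $m(w)$ be the node nearest to $w$ on the path from $a$ to $c$ in $\Gamma$. Call $w$ \emph{even} if $w$ and $m(w)$ are both variables or both equations, and \emph{odd} otherwise. The following rule completes the partial order of \citet{CR}.

\begin{cor}\label{cor:poly}
Let $G$ be a polytree in which $a$ and $c$ are d-connected given $Z_1$. Then $Z_1\preceq Z_2$ iff $c\in C$, all attachments of bridges of $\Gamma_1$ are even, and all attachments of bridges of $\Gamma_2$ are odd.
\end{cor}

\section{Necessity of the graphical conditions}

We give two examples which show that natural simplifications of Theorem \ref{thm:main} fail.

\subsection{Bridges cannot be examined in isolation}
Take $a\to m\to c$ together with $q\to m$, $q\to c$ and $m\to p$. Let $Z_1=\{p\}$ and $Z_2=\{q\}$. The bridges are $\{p^*\}$ and $\{q,q^*\}$, both in $\Gamma_1$. Each would be weakening in the absence of the other, and indeed $\{p,q\}\preceq\{q\}$ and $\emptyset\preceq\{q\}$. But the second bridge hangs from $\{m^*,m,c^*\}$, which is no longer a funnel when $p^*$ is present. Hence $\{p\}\not\preceq\{q\}$. To see this directly, set the coefficient of $m\to c$ to zero and keep the others non-zero. Then $\rho_{ac|q}=0\ne\rho_{ac|p}$.

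\subsection{The order is not determined by zeros or signs}
Take $a\to x\to c$ together with $z'\to x\to z$. Then $\rho_{ac}$ and $\rho_{ac|zz'}$ always have the same sign and vanish together. By Corollary \ref{cor:poly}, their squares are not comparable. Conversely, in the example of Section \ref{sec:ex}, let $c=a+q+\varepsilon_c$ and $p=c-q/2+\varepsilon_p/3$, with $a,q,\varepsilon_c,\varepsilon_p$ independent standard normal. Then $\rho_{ac|p}<0<\rho_{ac|q}$, although the squares are always ordered.

\section{Discussion}

Theorems \ref{thm:main} and \ref{thm:mixed} describe every comparison with fixed correlates that is valid throughout one of these Gaussian graphical models. In particular they contain every instance of Theorems 2--4 of \citet{C14} whose hypotheses can be read from the graph. Those theorems also apply to independences that hold only for special parameter values, and we do not characterise such cases. Nor do we treat comparisons in which the correlates change.

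Only second moments are used. The statements about partial correlations therefore hold for linear structural equations with non-Gaussian errors of finite variance. Their interpretation through mutual information needs normality.

\appendix

\section{Proofs}

\noindent\textbf{Notation.}
We work with bipartite graphs $H$ whose nodes are \emph{variables}, including $a$ and $c$, and \emph{equations}. Variables other than $a,c$ are \emph{inner}. A matrix $A$ on $H$ has a row for each equation and a column for each variable, and is zero off the edges. It is \emph{generic} if its entries on the edges are algebraically independent over $\mathbb Q$. Statements refer to generic matrices unless entries are specified. Identities and weak inequalities then extend by continuity to all matrices where the quantities are defined. A rational function over $\mathbb Q$ which is non-zero somewhere is non-zero at every generic matrix.

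By the theorems of K\"onig and Hall, a set of generic columns is independent iff each subset $T$ of it has at least $|T|$ neighbours. Call $H$ a \emph{network} if every non-empty set $T$ of inner variables has more than $|T|$ neighbours. A network is \emph{full} if all its columns, including $a$ and $c$, are independent. Both properties survive the deletion of inner variables and the passage to a component containing $a$ and $c$. We use the following test.
\begin{itemize}
\item[$(*)$] A subgraph of $\Gamma$ containing $a,c$ is a full network if each of its variables $u$ is adjacent to $u^*$ and each inner variable has another neighbour.
\end{itemize}
Indeed, the neighbours of $T$ include $T^*$. If $T$ is inner, its last member in a topological order supplies one more. In particular, $\Gamma(Z)$ is a full network. So is the union of $C$ with any set of bridges of $\Gamma_i$, when $c\in C$.

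Suppose that the inner columns of $A$ are independent. Define a $2\times2$ matrix $k$ and a number $\rho_H^2$ by
\begin{equation}\label{eq:k}
\xi^Tk\xi=\min\{|Ax|^2:(x_a,x_c)=\xi\},\qquad \rho_H^2=\frac{k_{ac}^2}{k_{aa}k_{cc}}.
\end{equation}
For $H=\Gamma(Z)$, the matrix $A^TA$ is the precision matrix of $\an(acZ)\setminus Z$ given $Z$. Hence $k$ is that of $(a,c)$ given $Z$, and $\rho^2_H=\rho^2_{ac|Z}$.

The minimiser $x$ in \eqref{eq:k} is linear in $\xi$. Define $\ell_w\in\mathbb R^2$ by $\ell_u\cdot\xi=x_u$ for a variable $u$, and $\ell_f\cdot\xi=(Ax)_f$ for an equation $f$. Then $\ell_a=e_a$ and $\ell_c=e_c$ are the unit vectors, and the other $\ell_w$ are determined by the normal equations
\begin{equation}\label{eq:normal}
\ell_f=\sum_uA_{fu}\ell_u,\qquad \sum_fA_{fu}\ell_f=0\quad(u\text{ inner}).
\end{equation}
Also $ke_c=\sum_fA_{fc}\ell_f$.

Suppose one node $w$ is added to a system whose quantities carry primes. The usual least squares updates give
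\begin{equation}\label{eq:update}
k=k'+\tau bb^T,\qquad \ell_w=\tau b.
\end{equation}
For an equation with row $\eta$, we have $b=\sum_u\eta_u\ell'_u$ and $\tau>0$, with $\tau\to1$ as $\eta\to0$. For an inner variable with column $y$, we have $b=\sum_fy_f\ell'_f$ and $\tau=-1/|\bar y|^2$. Here $\bar y$ is the component of $y$ orthogonal to the old inner columns.

When $k_{ac}\neq0$, define two quadratic forms on $\mathbb R^2$:
\[
P(b)=\frac{b_ab_c}{k_{ac}},\qquad Q(b)=\frac{2b_ab_c}{k_{ac}}-\frac{b_a^2}{k_{aa}}-\frac{b_c^2}{k_{cc}}.
\]
The number $Q(b)$ is the derivative of $\log\rho_H^2$ as $k$ moves in the direction $bb^T$. We write $Q(b,b')$ for the associated symmetric bilinear form. The form $P$ is indefinite, and so is $Q$ when $k$ is non-singular.

Finally, a set of nodes is \emph{closed} if it omits $a,c$ and contains all neighbours of its variables. Its \emph{excess} is its number of equations minus its number of variables. In a network, non-empty closed sets have excess at least $1$. A \emph{funnel} is a closed set of excess $1$; for $\Gamma(Z)$ this agrees with Definition \ref{def:funnel}. The first two parts of the next proposition are standard facts about bipartite graphs of positive surplus \citep[Section 1.3]{LP}.

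\begin{prp}\label{prp:funnel}
Let $H$ be a network.
\begin{enumerate}
\item[(i)] Funnels are connected. If two funnels meet, their union and intersection are funnels.
\item[(ii)] The remaining inner columns are independent after deleting one funnel, or two maximal funnels. Deleting one maximal funnel leaves a network.
\item[(iii)] A funnel $\Delta$ can be \emph{contracted} to one equation without changing $k$, or $\ell_w$ for $w\notin\Delta$. The new row can be given arbitrary entries at the variables adjacent to $\Delta$. For each equation $f\in\Delta$, $\ell_f$ is a non-zero multiple of the vector $\ell$ of the new row.
\end{enumerate}
\end{prp}

\begin{proof}
(i) Components, unions and intersections of closed sets are closed, and excess is additive over nodes.

(ii) If a non-empty set $M$ is closed in $H-\Delta$, then $M\cup\Delta$ is closed in $H$. Its excess is at least $1$, and at least $2$ if $\Delta$ is maximal. So $M$ has excess at least $0$ or at least $1$, respectively. With two maximal funnels the same argument gives excess at least $0$, which is Hall's condition.

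(iii) The columns of the variables of $\Delta$ span a hyperplane in the space indexed by its equations. Its unit normal $n$ has no zero entry, because Hall's condition survives the deletion of any one row. Minimising over these variables replaces the rows of $\Delta$ by their combination with weights $n$.
\end{proof}

\begin{lem}\label{lem:col}
Let $u$ be an inner variable of a network $H$. Fix generic entries on $H-u$ and let the column $y$ of $u$ vary. Use the notation of \eqref{eq:update}.
\begin{enumerate}
\item[(i)] The vectors $\bar y$ fill a space $Y$ of dimension at least $2$, and $b$ is a linear function of $\bar y$.
\item[(ii)] If $H$ is full, then $\rho_H^2$ is defined and equal to $\rho^2_{H-u}$ for some $y$.
\item[(iii)] Suppose that $k'_{ac}\ne0$ and $\bar y\mapsto b$ is injective. Then $P(\ell_u)$ takes both signs. If $H$ is full, so do $Q(\ell_u)$ and $\rho^2_H-\rho^2_{H-u}$.
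\end{enumerate}
\end{lem}

\begin{proof}
Hall's condition for the inner variables survives the duplication of $u$, so $\dim Y\ge2$. Let $\alpha,\gamma$ be the components of columns $a,c$ orthogonal to the inner columns of $H-u$. Then $b=(\alpha\cdot\bar y,\gamma\cdot\bar y)$, which proves (i). If $b=0$ for some $\bar y\ne0$, then (ii) holds. So assume injectivity.

Now $\dim Y=2$, the vector $m=b/|\bar y|$ runs over an ellipse centred at $0$, and $k=k'-mm^T$. Rescale columns $a,c$ so that $k'_{aa}=k'_{cc}=1$ and $k'_{ac}=p\ge0$. If $p>0$, then $P(m)=m_am_c/(p-m_am_c)$ changes sign at $m_a=0$.

Let $H$ be full. Then $p<1$ and $Y\ne\operatorname{span}(\alpha,\gamma)$. By symmetry assume $\gamma\notin Y$, so that $|m_c|<1$ on the ellipse. On the arc $0\le m_a\le m_c$, the function
\[
\frac{p-m_am_c}{\sqrt{(1-m_a^2)(1-m_c^2)}}
\]
is continuous, and its square is $\rho_H^2$. At $m_a=0$ it is at least $p$, strictly so if $p>0$. At $m_a=m_c$ it is less than $p$. This proves the assertions about $\rho_H^2$. Finally, if $p>0$, then $Q(m)<0$ at $m_a=0$, while at $m_a=pm_c$,
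\[
Q(m)=\frac{m_c^2}{1-m_c^2}-\frac{m_a^2}{1-m_a^2}>0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:nonzero}
If a network has a path from $a$ to $w$ avoiding $c$, then $\ell_w\cdot e_a\ne0$. In a connected network, $k_{ac}\ne0$ and every $\ell_w$ is non-zero.
\end{lem}

\begin{proof}
Use induction on the number of inner variables off the path. If there are none, set all entries off the path to zero and take $\xi=e_a$. If $w$ is a variable, the equations on the path are solved exactly and $x_w\ne0$. If $w$ is an equation, they cannot all be solved, and \eqref{eq:normal} forces all their residuals to be non-zero.

If $u$ is an inner variable off the path, apply the induction hypothesis to $H-u$. By Lemma \ref{lem:col}(i), the column of $u$ can be chosen with $\bar y\ne0$ and $b_a=0$. This leaves the minimiser for $\xi=e_a$ unchanged.

The assertion $\ell_w\neq0$ follows by the symmetry between $a$ and $c$. Finally, $k_{ac}=\sum_fA_{fc}\,\ell_f\cdot e_a$, where the numbers $\ell_f\cdot e_a$ do not depend on column $c$. One of them is non-zero at a neighbour of $c$.
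\end{proof}

A \emph{gate} of a connected network is a single variable, or a funnel, that meets every path from $a$ to $c$. A node $w$ is \emph{behind} a gate $\Delta$ if every path from $w$ to $a$ or $c$ meets $\Delta$. When $\Delta$ is a funnel, we require in addition that $w$ is not one of its variables.

\begin{lem}\label{lem:gate}
Let $H$ be a connected network.
\begin{enumerate}
\item[(i)] Let $M,M'$ be disjoint connected sets, each meeting every path from $a$ to $c$. Then $M'$ lies in the component of $a$ or of $c$ in $H-M$.
\item[(ii)] The vectors $\ell_w$ of the nodes behind a gate are parallel. Behind a funnel $P(\ell_w)>0$, and behind a variable $P(\ell_w)\le0$. If $H$ is full, then $Q(\ell_w)>0$ and $Q(\ell_w)<0$, respectively.
\item[(iii)] If each node of a set $W$ is behind some gate and their vectors $\ell_w$ are parallel, then $W$ is behind a common gate. If this is a funnel, it can be chosen so that none of its variables is behind any funnel gate.
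\item[(iv)] If a variable gate $g$ lies in a funnel $\Delta$, then $H-g$ has exactly two components, and each meets $\Delta$ in a funnel. In particular, only $g$ is behind $g$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Some path from $a$ to $c$ meets $M$ in a single segment. It meets $M'$ before or after that segment.

(ii) Contract the gate if it is a funnel, and call the resulting node $g$. On a component of $H-g$ containing neither $a$ nor $c$, the columns are independent. There \eqref{eq:normal} is a non-singular system whose right side is proportional to $\ell_g$. This gives parallelism.

For $g=a$ we have $P(\ell_g)=0$ and $Q(\ell_g)=-1/k_{aa}$, and similarly for $g=c$. Otherwise \eqref{eq:update} gives $k=L+\tau bb^T$ with $L$ diagonal and non-negative. Hence
\[
P(b)=1/\tau,\qquad \tau Q(b)=L_{aa}/k_{aa}+L_{cc}/k_{cc}.
\]
Here $\tau>0$ for a funnel and $\tau<0$ for a variable, and $L\ne0$ if $H$ is full.

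(iii) By (ii), the gates involved are all variables or all funnels. In the second case enlarge them to maximal funnels, which preserves the direction in (ii). We claim that the gates now coincide.

If not, take two of them, contract them if they are funnels, and call the resulting nodes $g,g'$. Choose $\xi\ne0$ orthogonal to $\ell_g$ and $\ell_{g'}$. By symmetry let $\xi_a\ne0$, so that $a\notin\{g,g'\}$. Put $\psi_w=\ell_w\cdot\xi$. On a component of $H-\{g,g'\}$ containing neither $a$ nor $c$, we have $\psi=0$, by \eqref{eq:normal} and Proposition \ref{prp:funnel}(ii). If $g$ is adjacent to the component of $a$, then $g$ is neither equal to $c$ nor adjacent to the component of $c$, since $g'$ is a gate. The same holds for $g'$. So the restriction of $\psi$ to the component of $a$, extended by zero, solves the normal equations with boundary values $(\xi_a,0)$. It vanishes at every neighbour of $c$. Thus $k_{ac}\xi_a=0$, contrary to Lemma \ref{lem:nonzero}.

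It remains to treat a common maximal funnel $\Delta$, which might contain variables of $W$. Call a node of $\Delta$ a \emph{port} if it is adjacent to the component of $a$ or of $c$ in $H-\Delta$. Let $\Delta^\circ$ be the smallest funnel containing all ports, which exists by Proposition \ref{prp:funnel}(i). It is a gate, and it meets every path from $W$ to $a$ or $c$. It suffices to show that no variable $u\in\Delta^\circ$ is behind a funnel gate $\Delta'$.

Suppose one is. By (i), $\Delta'$ meets $\Delta$, so $\Delta'\subseteq\Delta$. Let $R$ be the component of $u$ in $H-\Delta'$. It contains no port. The sets $\Delta\setminus R$ and $(\Delta\cap R)\cup\Delta'$ are closed, with union $\Delta$ and intersection $\Delta'$. Their excesses sum to $2$, so $\Delta\setminus R$ is a funnel. It contains all ports and omits $u$, a contradiction.

(iv) Every component of $H-g$ contains a neighbour of $g$, so it meets $\Delta$ in a non-empty closed set. The excesses of these sets sum to $2$, and $a,c$ lie in different components.
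\end{proof}

The next lemma is a converse of Lemma \ref{lem:gate}(ii). It is the step that turns an inequality into a graphical statement.

\begin{lem}\label{lem:key}
Let $H$ be a connected network. Let $\Phi=\pm P$, or let $\Phi=\pm Q$ and $H$ be full. If $\Phi\ge0$ on $\operatorname{span}\{\ell_w:w\in W\}$ for all generic matrices, then $W$ is behind a common gate.
\end{lem}

\begin{proof}
Use induction on the number of nodes. Since $\Phi$ is indefinite, the $\ell_w$ are parallel. By Lemma \ref{lem:gate}(iii), it suffices to find a gate for each $w\in W$.

Let $M=\{w\}$ if $w$ is a variable, and otherwise let $M$ be the maximal funnel containing $w$. If $M$ is a gate we are done. If not, $a$ and $c$ lie in one component $H'$ of $H-M$, which is a smaller network. Mark its quantities by primes, and let $W'$ be the set of its nodes adjacent to $M$. A gate of $H'$ with $W'$ behind it is a gate of $H$ with $w$ behind it. (A funnel stays closed, because it contains no variable of $W'$.) So it suffices to verify the hypothesis for $H'$, $W'$ and one of the admissible forms. Let $\mathcal L=\operatorname{span}\{\ell'_{w'}:w'\in W'\}$.

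\emph{Case 1: $w$ is a variable.} By Lemma \ref{lem:col}(iii), some column $y_0$ of $w$ has $\bar y_0\ne0$ and $b=0$. Use the column $y_0+ty_1$ and let $t\to0$. Then $k\to k'$, and the limit of $\ell_w/t$ ranges over $\mathcal L$ as $y_1$ varies. Hence $\Phi'\ge0$ on $\mathcal L$. Also $H'$ is full if $H$ is.

\emph{Case 2: $w$ is an equation.} Contract $M$ and give it the row $t\eta$, with $\eta$ supported on $W'$. Letting $t\to0$ in \eqref{eq:update} shows that $\Phi'\ge0$ on $\mathcal L$. This suffices unless $\Phi=\pm Q$ and $H'$ is not full. In that case we show that $P'\le0$ on $\mathcal L$.

The matrix $k'$ is singular and $k'_{ac}\ne0$. After rescaling columns $a,c$, we have $\xi^Tk'\xi=\kappa(\xi_a-\xi_c)^2$ with $\kappa>0$. The matrix $A'$ on $H'$ has a null vector $\zeta$ with $\zeta_a=\zeta_c=1$. Since $H$ is full, $\zeta$ does not vanish identically on $W'$. By homogeneity and continuity, it is enough to consider $\eta$ with $\eta\cdot\zeta=1$ and to prove that $b=\sum_u\eta_u\ell'_u$ has non-negative entries.

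Let $R$ be a set of rows of $A'$ on which the inner columns form a non-singular square matrix. Let $x^R(\xi)$ solve these rows exactly, with boundary values $\xi$, and define $b^R$ by $b^R\cdot\xi=\eta\cdot x^R(\xi)$. Since $x^R(1,1)=\zeta$, we have $b^R_a+b^R_c=1$. By Cramer's rule and the Cauchy--Binet formula, the least squares solution is a convex combination of the $x^R(\xi)$, with weights proportional to the squared determinants. (This identity goes back to Jacobi; see \citealp{BT}.) So $b$ is a convex combination of the $b^R$.

For any weighting of the rows of $A'$, we have $\partial k/\partial t=2\ell\ell^T/t$, where $\ell$ belongs to the contracted row. By hypothesis, $\rho_H^2$ is therefore monotone in $t>0$, in a fixed direction. Multiply the rows in $R$ by a factor tending to infinity. In the limit,
\[
\xi^Tk\xi=\kappa_R(\xi_a-\xi_c)^2+t^2(b^R\cdot\xi)^2,\qquad\kappa_R\ge\kappa,
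\]
and monotonicity persists. The limiting $\rho_H^2$ is less than $1$ for $t>0$, and tends to $1$ as $t\to0$. If $b^R_ab^R_c\ne0$, it also tends to $1$ as $t\to\infty$, which is impossible. So each $b^R$ is $e_a$ or $e_c$, as required.
\end{proof}

We return to the DAG $G$. In the next three lemmas all matrices are restrictions of one matrix on $\Gamma$.

\begin{lem}\label{lem:reduce}
Let $H,J\subseteq\Gamma$ be full networks and $\theta=\pm1$. Suppose $\theta(\rho_H^2-\rho_J^2)\ge0$ for all generic matrices. Then the same holds after deleting from $H$ any variables that are not in $J$. Consequently, $Z_1\preceq Z_2$ implies $Z_1\preceq Z_0\preceq Z_2$.
\end{lem}

\begin{proof}
The column of such a variable does not affect $\rho^2_J$. Choose it as in Lemma \ref{lem:col}(ii), and repeat.

Now let $\{H,J\}=\{\Gamma_1,\Gamma_2\}$. Delete the variables of $H$ that are not in $J$, and then set to zero the rows that are not in $J$. This replaces $H$ by $\Gamma_1\cap\Gamma_2$. That graph describes the law of the ancestral set $\an(acZ_1)\cap\an(acZ_2)$ given $Z_0$, so its value of $\rho^2$ is $\rho^2_{ac|Z_0}$.
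\end{proof}

\begin{lem}\label{lem:first}
Suppose that $c\in C$ and $\theta(\rho^2_{\Gamma_i}-\rho_C^2)\ge0$ for all generic matrices. Let $w,w'$ be attachments, possibly equal, of a bridge $D$ of $\Gamma_i$. Compute $Q$ and $\ell$ in $C$.
\begin{enumerate}
\item[(i)] If both are variables, then $\theta Q\ge0$ on $\operatorname{span}(\ell_w,\ell_{w'})$.
\item[(ii)] If both are equations, then $\theta Q\le0$ on that span.
\item[(iii)] If $w$ is a variable and $w'$ an equation, then $Q(\ell_w,\ell_{w'})=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a path $\pi$ in $D$ from a neighbour of $w$ to a neighbour of $w'$, consisting of one node if $w=w'$. By Lemma \ref{lem:reduce} we may delete all variables outside $C\cup\pi$. Entries outside $C$ that are not mentioned below are set to zero. An equation adjacent to $u$ and $u'$ can be used to \emph{tie} them: give it the row $N(x_u-x_{u'})$ and let $N\to\infty$. In the limit, this imposes $x_u=x_{u'}$ in \eqref{eq:k}. If the tied system has independent columns, so does the system for each finite $N>0$, and the inequality passes to the limit.

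(i) Tie all variables of $\pi$ to $w$. The last equation of $\pi$ becomes an extra row of $C$ with arbitrary entries at $w,w'$. Let this row tend to zero in \eqref{eq:update}.

(iii) Tie all variables of $\pi$ to $w$, and give the edge from $\pi$ to $w'$ a small entry $t$. This adds $t$ to the $(w',w)$ entry of the matrix on $C$. At $t=0$ the derivative of $k$ is $\ell_w\ell_{w'}^T+\ell_{w'}\ell_w^T$. So the derivative of $\log\rho^2$ is $2Q(\ell_w,\ell_{w'})$. It vanishes, because $t=0$ is a local extremum.

(ii) Keep $C$ and all edges of $\Gamma_i$ at the $j$ variables of $\pi$. This is a full network by $(*)$. Use the $j-1$ equations of $\pi$ to tie these variables into one variable $u$. A set of variables containing all $j$ of them loses $j-1$ members and $j-1$ neighbours, so the result is again a full network. Deleting $u$ from it leaves $C$ and possibly some isolated equations. By Lemma \ref{lem:col}(iii), some column $y_0$ of $u$ has $\bar y_0\ne0$ and $b=0$. The column $y_0+ty_1$ changes the matrix $k$ of $C$ by $-t^2b_1b_1^T/|\bar y_0|^2+o(t^2)$, where $b_1$ can be any combination of $\ell_w$ and $\ell_{w'}$. Let $t\to0$.
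\end{proof}

\begin{lem}\label{lem:orth}
Suppose $c\in C$. Let $g$ be a variable gate of $C$, and let $w$ be behind a funnel gate. If $Q(\ell_g,\ell_w)=0$ for all generic matrices, then $g\in\{a,c\}$, the only neighbour of $g$ in $C$ is $g^*$, and $\ell_w$ is parallel to $\ell_{g^*}$.
\end{lem}

\begin{proof}
Suppose $g$ is inner. By Lemma \ref{lem:gate}(ii), $\ell_w$ is not parallel to $\ell_g$. So we may assume that $w$ is in the component of $a$ in $C-g$. Then $\ell_w=\mu e_a+\nu\ell_g$, where $\mu\ne0$ and $\nu$ depend only on the rows in that component. Rescale columns $a,c$ so that \eqref{eq:update} for $g$ reads $k=I-bb^T/\delta$ and $\ell_g=-b/\delta$. Then
\[
Q(b,e_a)=-\frac{\delta}{b_ak_{aa}},\qquad Q(b)=-\delta\Big(\frac1{k_{aa}}+\frac1{k_{cc}}\Big),
\]
and the hypothesis becomes
\[
\frac{\mu}{b_a}=\nu\varphi,\qquad \varphi=\frac1\delta\Big(1+\frac{\delta-b_a^2}{\delta-b_c^2}\Big).
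\]
Multiply by $t$ the entries of column $g$ in the rows of the component of $c$. This fixes $\mu,\nu,b_a$, so $\varphi$ is constant in $t$. It replaces $b_c$ by $tb_c$ and $\delta$ by $d+t^2d'$, where $d\ge b_a^2>0$ and $d'\ge b_c^2>0$ by the Cauchy--Schwarz inequality. As $t\to0$, $\varphi$ tends to $(2d-b_a^2)/d^2\ge1/d$. As $t\to\infty$, it tends to $0$ if $d'>b_c^2$, and to $1/d$ otherwise. Hence $d'=b_c^2$ and $d=b_a^2$. But then $\det k=1-|b|^2/\delta=0$, although $C$ is full.

So we may take $g=c$. The hypothesis now says that $\ell_w\cdot(1,-k_{ac}/k_{cc})=0$. This number is the value at $w$ when $x_a=1$ and we minimise over $x_c$ as well. Suppose $c$ had a second neighbour. Then $C$ would remain a network with $c$ regarded as inner and a new isolated node in the role of $c$, by the argument for $(*)$. This contradicts Lemma \ref{lem:nonzero}. Thus $c^*$ is the only neighbour, and $\ell_w$ is parallel to $ke_c=A_{c^*c}\ell_{c^*}$.
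\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The d-separated case is trivial, and the last assertion is in Lemma \ref{lem:reduce}. Assume that $a$ and $c$ are d-connected given $Z_1$.

\smallskip
\noindent\emph{Necessity.} By Lemmas \ref{lem:reduce} and \ref{lem:nonzero}, $c\in C$ and $\rho^2_{\Gamma_1}\le\rho^2_C\le\rho^2_{\Gamma_2}$. Fix $i$, and let $U$ be the set of all variable attachments of bridges of $\Gamma_i$.

\emph{Step 1: a gate of $C$ for each bridge.} Apply Lemma \ref{lem:first} with $\theta=(-1)^i$. Since $Q$ is indefinite, the variable attachments of a bridge have parallel vectors $\ell$. By Lemma \ref{lem:key} they lie behind a common gate of $C$. The same holds for its equation attachments. Lemma \ref{lem:gate}(ii) determines the kinds of these gates:
\[
\begin{array}{c|cc}
&\text{variable attachments}&\text{equation attachments}\\\hline
i=1&\text{variable}&\text{funnel}\\
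i=2&\text{funnel}&\text{variable}
\end{array}
\]
Call a bridge \emph{mixed} if it has attachments of both kinds. By Lemmas \ref{lem:first}(iii) and \ref{lem:orth}, its variable gate is a correlate, say $c$, whose only neighbour in $C$ is $c^*$. No node other than $c$ is behind this gate. So $i=1$ and $c$ is the only variable attachment. By Lemmas \ref{lem:orth} and \ref{lem:gate}(iii), the equation attachments and $c^*$ lie behind a common funnel gate. Any such funnel contains $c^*$, which is adjacent to $c$. We take it as the gate of the mixed bridge.

\emph{Step 2: the funnels can be chosen to avoid $U$.} For $i=2$ this follows from Lemma \ref{lem:gate}(iii), because every member of $U$ is behind a funnel gate.

Let $i=1$. Let $W$ be the non-empty set of equation attachments of a bridge $D$, together with $c^*$ or $a^*$ if $D$ is mixed at $c$ or at $a$. Take a minimal funnel gate $\Delta$ with $W$ behind it, and suppose $u\in U\cap\Delta$. Then $u$ is behind a variable gate, which lies in $\Delta$ by Lemma \ref{lem:gate}(i). By Lemma \ref{lem:gate}(iv), this gate is $u$ itself, and $C-u$ has two components $C_a\ni a$ and $C_c\ni c$. If $W$ lay in one of them, it would be behind the smaller funnel gate $\Delta\cap C_a$ or $\Delta\cap C_c$. Hence $D$ has attachments in both.

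Delete the edges from $u$ to whichever of $C_a,C_c$ does not contain $u^*$. This amounts to setting some regression coefficients to zero, and it makes $\rho_C^2=0$. The modified $\Gamma_1$ still satisfies $(*)$, since $u$ has a neighbour in a bridge. In it, $a$ and $c$ are joined through $D$. So $\rho^2_{\Gamma_1}>0$ for generic remaining entries by Lemma \ref{lem:nonzero}, a contradiction.

\emph{Step 3: the gates separate in $\Gamma_i$.} Enlarge each chosen funnel until it is maximal among the funnels of $C$ that avoid $U$. It is then a funnel of $\Gamma_i$, and the relevant attachments remain behind it. Any two chosen gates are now equal or disjoint. For two funnels this is Proposition \ref{prp:funnel}(i). A chosen variable gate inside a funnel would itself be an attachment, by Lemma \ref{lem:gate}(iv), so it cannot lie in a funnel avoiding $U$.

If some bridge is mixed at $c$, with funnel $\Delta_c$, replace each of the gates $\Delta_c$ and $\{c\}$ by $\Delta_c\cup\{c\}$. Do the same for $a$. No funnel contains both $a^*$ and $c^*$, so the sets remain equal or disjoint. Each bridge is now assigned a connected set $M\subseteq C$. This set meets every path of $C$ from $a$ to $c$, and every path of $C$ from an attachment of the bridge to $a$ or $c$.

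Fix such a set $M$, and let $M'$ be another. Consider the union of $M'$ with the components of $C-M'$ that contain neither $a$ nor $c$. It is connected, and it avoids $M$ by Lemma \ref{lem:gate}(i). By the same lemma it lies in the component of $a$ or of $c$ in $C-M$. Thus a bridge assigned to $M'$ is attached only to that one component. A bridge assigned to $M$ is attached to neither of the two. So it hangs from $M$ in $\Gamma_i$.

If $M$ is a variable or a funnel, the table shows that the bridge has the required type under Situation 1 or 2. Suppose $M=\Delta_c\cup\{c\}$. The bridges assigned to $M$ have no variable attachment other than $c$, and they include all bridges attached to $c$. Every neighbour of $c$ therefore lies in $\Delta_c$ or in one of them. So $\Delta_c$ alone separates $a$ from these bridges and from $c$. This is Situation 3.

\smallskip
\noindent\emph{Sufficiency.} We add the bridges of $\Gamma_i$ to $C$ in turn. Let $H$ arise from $H'$ by adding a bridge $D$ in Situation 1 or 2. If its attachments are variables, the old rows are unchanged, so $k-k'$ is positive semidefinite. If they are equations, setting the new variables to zero shows that $k'-k$ is positive semidefinite.

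If $D$ hangs from $a$ or $c$, then $k$ and $k'$ differ in one diagonal entry, and $\rho^2$ decreases in that entry. Otherwise apply \eqref{eq:update} to the variable or contracted funnel from which $D$ hangs. This gives
\begin{equation}\label{eq:same}
k=L+\tau bb^T,\qquad k'=L+\tau'bb^T.
\end{equation}
The diagonal matrix $L\ge0$ and the vector $b$ are the same in both, because $D$ touches neither the side of $a$ nor the side of $c$. The numbers $\tau,\tau'$ are negative for a variable and positive for a funnel. For either sign,
\begin{equation}\label{eq:mono}
\rho_H^2=\frac{|\tau|b_a^2}{L_{aa}+\tau b_a^2}\cdot\frac{|\tau|b_c^2}{L_{cc}+\tau b_c^2}
\end{equation}
is non-decreasing in $|\tau|$. Hence $\rho_H^2\le\rho^2_{H'}$ if $D$ is weakening, and $\rho_H^2\ge\rho^2_{H'}$ if it is strengthening.

In $\Gamma_1$, leave the bridges in Situation 3 until last. Add all those at $c$ together, and then all the remaining ones, which are at $a$. By symmetry we consider only $c$. Let $H'$ and $H$ be the graphs before and after the addition. If any bridge is in Situation 3 at $c$, then so is every weakening bridge attached to $c$. So $c^*$ is still the only neighbour of $c$ in $H'$.

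Let $\Delta$ be the union of the funnels of the added bridges; it is a funnel with root $c$. The component of $a$ is the same in $H-\Delta$ and in $H'-\Delta$. Let $\lambda$ be the minimum sum of squares of its rows when $x_a=1$. Dropping the other rows gives
\[
k_{aa}(1-\rho_H^2)=\min\{|Ax|^2:x_a=1\}\ge\lambda.
\]
In $H'$ equality holds. Indeed, set the variables in the other components, except $c$, to zero. The rows of $\Delta$ form a triangular system in $c$ and the variables of $\Delta$, which occur in no other row, so they can be solved exactly. Finally, $k_{aa}\le k'_{aa}$, as we see by setting $x_c$ and the new variables to zero. Therefore $1-\rho^2_H\ge\lambda/k'_{aa}=1-\rho^2_{H'}$. Altogether, $\rho^2_{\Gamma_1}\le\rho_C^2\le\rho^2_{\Gamma_2}$.

\smallskip
\noindent\emph{Running time.} For each root $r$ with $r^*\in C$, it suffices to test the largest funnel of $\Gamma_i$ inside $C$ with that root. To find it, start with all inner variables of $C$ other than $r$, and discard those that violate Definition \ref{def:funnel} until none does. This is one backward search. There are $O(|V|)$ candidate variables and funnels. For each, one computation of components tests all bridges.
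\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:one}}]
Let $\Gamma^+$ be $\Gamma(Bz)$ with the variable $z$ restored. By the moralisation criterion, $a,c,z$ are pairwise d-separated given $B$ iff they lie in three different components of $\Gamma^+$. For $x\in\an(aczB)$, conditioning on $x$ deletes the variable $x$. Passing to $G_{\bar x}$ deletes the largest funnel of $\Gamma(Bz)$ with root $x$, except that $x^*$ remains with at most one neighbour. A vertex $x\notin\an(aczB)$ can satisfy either condition only if $a,c,z$ are already disconnected. So the condition on $x$ in (i) says that a variable meets every path of $\Gamma^+$ between two of $a,c,z$. The condition on $x$ in (ii) says the same of a funnel of $\Gamma(Bz)$.

For necessity apply Theorem \ref{thm:main}. Its d-separated case gives $x=z$ in (i) and the first alternative in (ii). Otherwise $c\in C$. If there is no bridge, then $B$ d-separates $z$ from $\{a,c\}$, and $x=a$ serves in (i). If there is a bridge, it is unique. For $z\in\an(acB)$ it lies in $\Gamma(B)=\Gamma^+$, contains $z$ and has only equation attachments. For $z\notin\an(acB)$ it lies in $\Gamma(Bz)$, contains $z^*$ and has only variable attachments; here $z$ is a leaf of $\Gamma^+$. For such a single bridge, Situation 3 is a special case of Situation 1 or 2. So the bridge hangs from a variable in (i) and from a funnel in (ii), as required.

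For sufficiency in (i), the case $x=z$ is trivial. Otherwise the covariance matrix of $(a,c)$ given $Z$ is $L+\operatorname{Var}(x\mid Z)bb^T$, with the same diagonal $L$ and the same $b$ for $Z=B$ and $Z=Bz$. Now use \eqref{eq:mono}. In (ii) the first two alternatives are trivial. In the third, contracting the funnel shows that the precision matrix of $(a,c,z)$ given $B$ is $L+\tau bb^T$, with $L\ge0$ diagonal and $\tau>0$. Conditioning on $z$ deletes its row and column. Marginalising $z$ does so too, and also multiplies $\tau$ by $L_{zz}/(L_{zz}+\tau b_z^2)\le1$. Again \eqref{eq:mono} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:poly}}]
Each bridge has one attachment $w$ and hangs from $m(w)$, which is a variable or a one-node funnel. It is therefore weakening if $w$ is even, and strengthening if $w$ is odd. It cannot be both, since by Lemma \ref{lem:gate}(ii) no node of $C$ is behind gates of both kinds.
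\end{proof}

\section{Mixed ancestral graphs}\label{sec:mixed}

Let $V_0$ be the set of vertices of $G$ that have an undirected edge. In $\mathcal M(G)$ we have $X_{V_0}\sim N(0,\Lambda^{-1})$. The other vertices satisfy $(AX)_v=\varepsilon_v$ as before, where $\varepsilon\sim N(0,\Omega)$ is independent of $X_{V_0}$. The matrices $\Lambda$ and $\Omega$ are positive definite. Their off-diagonal entries are supported on the undirected and on the bidirected edges, respectively. For ancestral graphs this is the parametrisation of \citet{RS}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mixed}}]
For every law in $\mathcal M(\tilde G)$, the law of $X_V$ given $X_S=0$ belongs to $\mathcal M(G)$. This proves the forward implication.

Conversely, suppose $Z_1S\preceq Z_2S$ in $\tilde G$, so that the criterion of Theorem \ref{thm:main} holds there. We check that its proof of sufficiency applies to all of $\mathcal M(G)$. For each graph $H$ in that proof, replace $|Ax|^2$ in \eqref{eq:k} by the positive definite form
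\[
\mathcal E_H(x)=x^T\Lambda_Hx+(A_Hx)^T\Omega_H^{-1}(A_Hx).
\]
Here $x$ is indexed by the variables of $H$ in $V$. The matrix $\Lambda$ is restricted to those in $V_0$, while $A$ and $\Omega$ are restricted to the equations $v^*\in H$ with $v\in V\setminus V_0$. For $H=\Gamma(Z_iS)$ this yields $\rho^2_{ac|Z_i}$ in $\mathcal M(G)$.

If $u-v$ and $u\in H$, then the corresponding equation $s^*$ is in $H$. If $u\leftrightarrow v$ and $u^*\in H$, then the corresponding variable $h$ is in $H$. So $\mathcal E_H$ is a sum over the components of $H$, which settles the d-separated case. Four points remain.

\emph{The order of $k$ and $k'$.} If the attachments of $D$ are variables, then $\Lambda$ does not link $D$ to $H'$, and the old rows are unchanged. A form $e^T\Omega^{-1}e$ is at least the corresponding form for any subvector of $e$ and principal submatrix of $\Omega$. Hence $\mathcal E_H\ge\mathcal E_{H'}$. If the attachments are equations, then $\Omega$ does not link $D$ to $H'$. Setting the new variables to zero gives $\mathcal E_H=\mathcal E_{H'}$.

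\emph{Variables.} No bridge hangs from a new vertex $h$, since it has only two neighbours besides the leaf $h^*\in C$. Suppose $D$ hangs from $g\in V$. If $g\in\{a,c\}$, it affects only $k_{gg}$. Otherwise minimise over everything except $x_a,x_c,x_g$. The resulting matrix has zero $(a,c)$ entry, and $D$ affects only its $(g,g)$ entry. This gives \eqref{eq:same}.

\emph{Funnels.} A funnel from which a bridge hangs has at least three outside neighbours. A funnel whose root is not in $V\setminus V_0$ has at most two. So the root of a funnel $\Delta$ used in the proof is in $V\setminus V_0$, and $\Delta$ contains no variable of $V_0$. Minimising over its variables in $V$ replaces its rows in $A_H$ by one linear combination, whose error is the same combination of errors. The other errors are uncorrelated across the components of $H-\Delta$. Regressing the combined error on them turns $\mathcal E_H$ into
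\begin{equation}\label{eq:split}
\sum_R\mathcal E_R+\omega^{-1}(\eta\cdot x)^2,\qquad\omega>0,
\end{equation}
where $R$ runs over these components. For the components of $a$ and $c$, neither $\mathcal E_R$ nor the entries of $\eta$ depend on the presence of $D$. For generic $A$, the forms $\mathcal E_R$ are positive definite in the inner variables. Indeed, a null vector extended by zero would contradict Proposition \ref{prp:funnel}(ii) in $\tilde G$. Thus \eqref{eq:update} gives \eqref{eq:same}.

\emph{Situation 3.} Here $c\notin V_0$, because $c$ has only one neighbour in $C$, and \eqref{eq:split} holds for the funnel with root $c$. It bounds $\mathcal E_H$ below by the form of the component of $a$. In $H'$ the bound is attained, since $x_c$ occurs only in the last term of \eqref{eq:split}, with non-zero coefficient. No new vertex $h$ is an attachment of the added bridges, so $\Omega$ does not link them to $H'$. Hence $k_{aa}\le k'_{aa}$ as before.

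The rest of the proof of sufficiency is unchanged, and continuity removes the restriction to generic $A$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ug}}]
Isolated vertices may be discarded. Then every vertex of $\tilde G$ is an ancestor of $S$, so $Z_0=Z_1Z_2S$ and all attachments are equations. Suppose $c\in C$. Since $V_0=V$, the preceding proof shows that Situations 2 and 3 cannot occur. Thus no bridge is weakening. Conditions (i) and (ii) of Theorem \ref{thm:main} therefore say that $\Gamma_1$ has no bridge, that is, $C_1\subseteq C_2$. The bridges of $\Gamma_2$ then correspond to the components of $C_2-C_1$, and Situation 1 is the stated condition.
\end{proof}

\end{document}
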